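# How Large Must the Crowd Be? Payment Bounds for Bias-Free Incentives under Randomized Response

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Wang, Zhou, He and Ying proved a genie-aided lower bound on the payment needed to make individuals report at a target quality level ε, whatever they believe. Their mechanism WINTALL meets the bound when the platform's estimate of the data distribution is exact. This paper asks how much more a finite crowd costs in their application, $M$-ary randomized response with $N$ individuals. Costs are convex, payments are nonnegative, and some answer is promised to have probability at least a fixed $\Delta$.

For mechanisms whose expected payment must also stay controlled when the promise fails, we give a formula for the optimal worst-case ratio to the genie-aided bound. It is tight for all $N\ge2$, $M\ge 2/\Delta$ and $\epsilon_0\le\epsilon\le M$, up to a factor depending only on $\Delta$ and $\epsilon_0$.

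For fixed ε and $M\to\infty$, the ratio stays at $M^{1-\alpha+o(1)}$, with an explicit $\alpha\in(0,1)$, from logarithmic crowds up to $N=o(M\log M)$. In this range every bias-free rescaling of WINTALL has ratio at least $M^{1-o(1)}$, and doing better requires superpolynomial prizes. We also find the sharp crowd size at which the ratio tends to one. If payments count only when the promise holds and $\Delta>1/2$, this crowd is too small to identify the most popular answer.

## 1. INTRODUCTION

A platform that buys locally randomized data cannot see how much noise each individual adds. It can only reward reports that agree with the crowd. Jiang et al. [1] require such rewards to be *bias-free*: they must induce the target quality under every belief about the data distribution θ. They bound the payment from below by letting a genie reveal θ to the platform. Their mechanism WINTALL replaces the genie by an estimate and pays those who report the most popular answer.

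The bound does not depend on the number of individuals, and the matching result assumes an exact estimate. Two questions remain.

- *By what factor can the lower bound be raised for a crowd of a given size?*
- *Does the platform have to find the winning answer in order to pay as little as the genie?*

We study both for the randomized response application of [1]. No mechanism gives any incentive when θ is uniform, so we work under the promise that $\max_x\theta_x\ge\Delta$. The *promise price* $\rho$ is the best achievable worst-case ratio of expected payment to the genie-aided bound, over such θ. The *safe price* $\bar\rho$ also limits the expected payment when the promise fails, for example when all reports are pure noise.

### 1.1 Main Results

- In Section 3 we multiply the lower bound of [1] by an explicit factor $\Phi$ and match it with a quorum mechanism. This gives $\bar\rho=\Theta(\Phi)$ for all $N\ge 2$, $M\ge2/\Delta$ and $\epsilon_0\le\epsilon\le M$, with constants depending only on $\Delta$ and $\epsilon_0$. Also $\rho=\Theta(\Phi)$ when $N\epsilon=O(M)$.

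- In Section 4 we fix ε and Δ and let $M\to\infty$. Put $\alpha=\log(1+\epsilon\Delta)/\log(1+\epsilon)$. Both prices equal $M^{1-\alpha+o(1)}$ whenever $N-1\ge\log M/\log(1+\epsilon)$ and $N=o(M\log M)$. In this range, polynomially bounded prizes force a ratio of at least $M^{1-o(1)}$, as does any bias-free rescaling of WINTALL.

- In the same limit, each price drops from a power of $M$ to $1+o(1)$ at an explicit constant times $M\log M$. The two constants differ exactly when $\Delta>1/2$. Between them, the genie-aided bound is asymptotically attained on the promise, although every estimator of the most popular answer has vanishing worst-case success probability.

### 1.2 Related work

The closest result is due to Wang, Ying and Zhang [2], who introduced the genie-aided argument for a binary state with known prior and signal quality. They show that the bound is never attained exactly but is approached exponentially fast in $N$. The paper [1] extends the bound to general alphabets and unknown θ, without a finite-crowd analysis. Neither determines the dependence on the alphabet size.

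For a known prior, Jurca and Faltings [3] minimize peer-prediction payments by linear programming and show that several reference reports lower the cost. Zhang and Schoenebeck [4] use tournaments to elicit effort under limited liability. Aznag et al. [5] ask how many tasks are needed for truthful multi-task peer prediction, rather than how much must be paid.

Several of our tools are borrowed. Output agreement comes from [6]. Paying on outcomes with a high likelihood ratio is standard in contract theory, and Saig, Talgam-Cohen and Rosenfeld [7] relate optimal contracts to hypothesis tests. Thresholds for detecting elevated counts are familiar from sparse detection [8], and we do not claim the identification threshold as new. Our contributions are the price formula, its matching mechanism, and the separation between cheap payment and identification.

## 2. MODEL

There are $N=n+1\ge2$ individuals. Their private answers are i.i.d. from a distribution θ on $\{1,\dots,M\}$. Each uses randomized response [9] and chooses a quality level $\xi\ge0$ before seeing her answer. She then reports $x$ with probability $(1+\xi\theta_x)/(M+\xi)$. The target level is $\epsilon>0$. Logarithms are natural.

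At the target, the probability of report $x$ is $(1+u_x)/M$, where

$$u_x=\lambda(M\theta_x-1),\qquad \lambda=\frac{\epsilon}{M+\epsilon}.$$

Fix $\Delta\in(0,1)$ and put

$$u^*=\max_xu_x,\qquad \gamma=\lambda(M\Delta-1),\qquad U=\lambda(M-1),\qquad \nu=n/M.$$

The promise is the set $\Theta_\Delta=\{\theta:\max_x\theta_x\ge\Delta\}=\{\theta:u^*\ge\gamma\}$. We assume throughout that $M\ge2/\Delta$ and $\epsilon\le M$. Then

$$\sum_xu_x=0,\quad u_x\ge-\lambda\ge-\tfrac12,\quad \sum_xu_x^+\le U\le\epsilon,\quad \gamma\ge\frac{\Delta U}2,\quad\gamma\ge\frac{\Delta\epsilon}4. \tag{1}$$

### 2.1 The Platform

The design problem separates across individuals, so fix one of them. Her cost $g$ is convex, increasing and differentiable, with $g(0)=0$ and $g'(\epsilon)>0$. If she reports $x$ and her $n$ peers report $Y$, she is paid $g'(\epsilon)\epsilon(M+\epsilon)F(x,Y)$, where $F\ge0$. A randomized payment can be replaced by its mean.

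Let $r_x(\theta)=\mathbb E_\theta F(x,Y)$ when the peers use level ε. In units of $g'(\epsilon)\epsilon(M+\epsilon)/M$, her expected payment at the target is

$$C(\theta)=\sum_x(1+u_x)\,r_x(\theta).$$

### 2.2 Strategic Individuals

Call $F$ *bias-free* if, under every belief supported on $\Theta_\Delta$, the individual gains nothing by lowering her level from ε while her peers use ε. This is the one-sided constraint (9) of [1], with ties resolved in favor of the target. It is necessary for the target to be a Nash equilibrium, and sufficient when levels are capped at ε. It also implies participation, since level 0 costs nothing.

Define

$$I(\theta)=\sum_xu_x\,r_x(\theta).$$

Her expected payment at level ξ is a constant plus a positive multiple of $I(\theta)\,\xi/(M+\xi)$. Its derivative at ε is $g'(\epsilon)I(\theta)$. Since $\xi/(M+\xi)$ is concave and $g$ is convex,

$$F\text{ is bias-free}\iff I(\theta)\ge1\ \text{ for all }\theta\in\Theta_\Delta. \tag{2}$$

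One cannot ask for equality in (2). The function $I$ is a polynomial that vanishes at the uniform distribution, and $\Theta_\Delta$ has nonempty interior.

### 2.3 The Price of a Finite Crowd

Since $I\le u^*\sum_xr_x$, condition (2) gives

$$C(\theta)=I(\theta)+\sum_xr_x(\theta)\ \ge\ V(\theta):=1+\frac1{u^*}\qquad(\theta\in\Theta_\Delta).$$

This is Theorem 1 of [1] in our units. The largest value of $V$ on the promise is $V_\Delta=1+1/\gamma$. Taking infima over bias-free $F$, define

$$\rho=\inf_F\sup_{\theta\in\Theta_\Delta}\frac{C(\theta)}{V(\theta)},\qquad \bar\rho=\inf_F\ \sup_{\text{all }\theta}\frac{C(\theta)}{\min\{V(\theta),V_\Delta\}}.$$

Thus $1\le\rho\le\bar\rho$, and a genie would achieve 1 for both. The safe price matters because the crowd can produce uniform reports for free by choosing level 0.

## 3. A QUORUM INCENTIVE MECHANISM

We begin with the lower bound. Let $P_t$ be the law of $K\sim\mathrm{Bin}(n,(1+t)/M)$. This is the number of peers who report an answer $x$ with $u_x=t$. Its likelihood ratio against pure noise is

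$$L_t(k)=\frac{P_t(K=k)}{P_0(K=k)}=(1+t)^k\Big(1-\frac t{M-1}\Big)^{n-k}.$$

Put $H=M/(1+\gamma)$ and $\Lambda(k)=\max_{t\in[\gamma,U]}L_t(k)$. The *quorum* $q$ is the least $k\in\{0,\dots,n\}$ with $\Lambda(k)\ge H$. If there is no such $k$, set $q=n$. We have $q\ge1$ because $\Lambda(0)<1<H$. Define

$$\Phi=\frac{\max\{H,\Lambda(q)\}}{L_\gamma(q)}\ \ge 1. \tag{3}$$

**THEOREM 1.** *For all $n\ge1$, $M\ge2/\Delta$ and $0<\epsilon\le M$,*

$$\bar\rho\ge\frac\Delta3\,\Phi,\qquad \rho\ge\frac\Delta3\,e^{-N\epsilon/M}\,\Phi .$$

The proof is in Appendix A. It covers all nonnegative payments, including those that use the whole report vector.

The bound balances two losses. Paying for fewer than $q$ agreements wastes money on the many answers that nobody holds. Paying for more than $q$ overpays when one answer is much more popular than promised. This suggests concentrating the payment at exactly $q$ agreements.

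Given $\epsilon_0>0$, set

$$\gamma_0=\frac{\Delta\epsilon_0}4,\quad c_0=\frac{\gamma_0}{2+2\gamma_0},\quad H_0=\max\Big\{\frac2{c_0},(1+\gamma_0)^{2/\Delta}\Big\},\quad A=2+\frac4{\log(1+\gamma_0)}.$$

**The Quorum Mechanism**

1. If $H\le H_0$, use output agreement with one peer, $F=(M/\gamma^2)\mathbf 1\{x=Y_1\}$, and stop.
2. Otherwise keep $\min\{n,n_0\}$ peers, where $n_0=\lceil AM\log H/\gamma\rceil$. Compute ν and $q$ for this number of peers.
3. Let $J=1/P_\gamma(K=q)$ if $q\ge\nu(1+\gamma)$, and let $J=0$ otherwise.
4. If exactly $k$ of these peers agree with the individual, pay $F=\varphi(k)/(c_0\gamma)$, where
$$\varphi(k)=J\cdot\mathbf 1\{k=q\}+2\cdot\mathbf 1\{k\ge q\}.$$

**THEOREM 2.** *For all $n\ge1$, $M\ge2/\Delta$ and $\epsilon_0\le\epsilon\le M$, the quorum mechanism is bias-free and satisfies $C(\theta)\le B\Phi$ for every θ. Here $B$ depends only on Δ and $\epsilon_0$. Consequently*

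$$\frac\Delta3\,\Phi\le\bar\rho\le B\,\Phi .$$

The proof is in Appendix B.

**Remark.** The mechanism never selects a winning answer. For the safe price, everything in the peers' reports other than the number of agreements is worth at most a constant factor.

## 4. APPLICATIONS TO LARGE ALPHABETS

In this section ε and Δ are fixed and $M\to\infty$. Write

$$d=\epsilon\Delta,\qquad \alpha=\frac{\log(1+d)}{\log(1+\epsilon)},\qquad D(s,t)=(1+s)\log\frac{1+s}{1+t}-(s-t),\qquad h(s)=D(s,0).$$

Then $\gamma=d+O(1/M)$ and $U=\epsilon+O(1/M)$.

### 4.1 The Price as the Crowd Grows

**COROLLARY.** *Fix ε and Δ.*

*(a) If $n\le M$, both prices are $\Theta\big(M(1+d)^{-n}+M^{1-\alpha}\big)$.*

*(b) If $n\ge\log M/\log(1+\epsilon)$ and $n=o(M\log M)$, both prices are $M^{1-\alpha+o(1)}$.*

*(c) If $n\sim bM\log M$ with $b>0$, then $\bar\rho=M^{\psi(b)+o(1)}$. Here, with $t_b>0$ defined by $h(t_b)=1/b$,*

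$$\psi(b)=\begin{cases}1-\alpha-b(\alpha\epsilon-d),& b\le1/h(\epsilon),\\ b\,D(t_b,d),&1/h(\epsilon)\le b\le1/h(d),\\0,&b\ge1/h(d).\end{cases}$$

*Proof.* In all cases $\nu=O(\log M)$. For $k=O(\log M)$, uniformly in $t\in[0,U]$,

$$\log L_t(k)=k\log(1+t)-\nu t+o(1).$$

Hence $q=\min\{n,k^*\}+O(1)$, where

$$k^*=\min_{t\in[d,\epsilon]}\frac{\log M+\nu t}{\log(1+t)}.$$

Increasing $k$ by one multiplies $L_t(k)$ by at most $1+\epsilon$, so $\Lambda(q)\le(1+\epsilon)H$. Therefore

$$\log\Phi=\log M+\nu d-\min\{n,k^*\}\log(1+d)+O(1). \tag{4}$$

Since $k^*=\log M/\log(1+\epsilon)+O(\nu)$, Theorems 1 and 2 give (a) and (b).

For (c), the derivative of $(1+bt)/\log(1+t)$ has the sign of $bh(t)-1$. The minimizer is thus the point of $[d,\epsilon]$ nearest to $t_b$, and the value at $t_b$ is $b(1+t_b)$. Substituting in (4) gives ψ. □

Note that $\psi(b)>0$ for $b<1/h(d)$, because the first piece is linear and positive at both ends.

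For example, take $\epsilon=3$ and $\Delta=1/3$. Both prices are $\Theta(\sqrt M)$ for every number of peers from $\log_4M$ to $M$. The next theorem shows that WINTALL cannot achieve this.

**THEOREM 3.** *Fix ε, Δ and $c>0$, and let $n=o(M\log M)$. Suppose $F$ is bias-free, and either $F\le M^c$ or $F$ is a multiple of WINTALL (equation (15) of [1]). The multiplier may depend on $M$ and $N$. Then $C(\theta)\ge M^{1-o(1)}V(\theta)$ for every $\theta\in\Theta_\Delta$.*

The proof is in Appendix C. Output agreement already has ratio $O(M)$, so in this range WINTALL improves on a single peer by at most a factor $M^{o(1)}$. The quorum mechanism gains a power of $M$ in (b), and the theorem shows that its rare, very large prizes are unavoidable.

### 4.2 When the Genie-Aided Bound Is Attainable

Let

$$\sigma=\epsilon\min\{\Delta,1-\Delta\},\qquad\kappa=h(d)+D(\sigma,d).$$

**THEOREM 4.** *Fix ε, Δ and $b>0$, and let $n\sim bM\log M$.*

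*(i) If $b>1/h(d)$ then $\bar\rho\to1$. If $b<1/h(d)$ then $\bar\rho\ge M^{\Omega(1)}$.*

*(ii) If $b>1/\kappa$ then $\rho\to1$. If $b<1/\kappa$ then $\rho\ge M^{\Omega(1)}$.*

*(iii) If $b<1/h(d)$, then for every estimator based on the $N$ reports there is a $\theta\in\Theta_\Delta$ under which it names a most popular answer with probability at most $M^{-\Omega(1)}$.*

The proof is in Appendix D.

**Remark.** If $\Delta>1/2$ then $\kappa>h(d)$. For $1/\kappa<b<1/h(d)$, the platform pays asymptotically what the genie pays, yet it cannot identify the answer that the genie would reward. It pays for $x$ only when $x$ is frequent and no other answer is even moderately frequent. This event is rare under every θ, but it is far rarer when the majority holds another answer. Only the ratio of these probabilities affects the expected payment.

## 5. CONCLUSIONS

For randomized response with a fixed promise Δ and $\epsilon_0\le\epsilon\le M$, formula (3) gives the safe price up to a constant factor. For fixed ε, the genie-aided bound becomes attainable at a sharp threshold of order $M\log M$, which we determined for both prices. We have not determined the exact exponent of the promise price when $n\sim bM\log M$ and $0<b<1/\kappa$. The optimal dependence on Δ, and the corresponding questions for other privacy mechanisms, are also left open.

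## 6. REFERENCES

[1] Jiang, P., Wang, W., Zhou, Y., He, J., and Ying, L. A winners-take-all incentive mechanism for crowd-powered systems. In *Proc. NetEcon* (2018).

[2] Wang, W., Ying, L., and Zhang, J. The value of privacy: Strategic data subjects, incentive mechanisms and fundamental limits. In *Proc. ACM SIGMETRICS* (2016). arXiv:1603.06870.

[3] Jurca, R., and Faltings, B. Minimum payments that reward honest reputation feedback. In *Proc. ACM EC* (2006).

[4] Zhang, Y., and Schoenebeck, G. High-effort crowds: Limited liability via tournaments. In *Proc. ACM Web Conference* (2023).

[5] Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. Sample complexity of peer prediction. arXiv:2608.16838 (2026).

[6] Von Ahn, L., and Dabbish, L. Labeling images with a computer game. In *Proc. CHI* (2004).

[7] Saig, E., Talgam-Cohen, I., and Rosenfeld, N. Delegated classification. In *Proc. NeurIPS* (2023).

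[8] Arias-Castro, E., and Wang, M. The sparse Poisson means model. *Electronic Journal of Statistics 9* (2015).

[9] Kairouz, P., Bonawitz, K., and Ramage, D. Discrete distribution estimation under local privacy. In *Proc. ICML* (2016).

[10] Kaas, R., and Buhrman, J. M. Mean, median and mode in binomial distributions. *Statistica Neerlandica 34* (1980).

## APPENDIX

The following properties are read off from the formula for $L_t(k)$.

- **(L1)** The ratio $L_t(k+1)/L_t(k)=(1+t)/(1-t/(M-1))$ increases with $t$. Hence $L_t(k)/L_s(k)$ is nondecreasing in $k$ when $t\ge s$. The ratio equals $1+\epsilon$ at $t=U$. At $t=\gamma$ it lies between $1+\gamma$ and $2(1+\gamma)$, and $1+\gamma\ge\Delta(1+\epsilon)/2$.
- **(L2)** The function $t\mapsto\log L_t(k)$ is concave and vanishes at $0$. It increases while $\nu(1+t)\le k$ and decreases afterwards.
- **(L3)** For $0\le t\le U$ we have $(1+t)^ke^{-\nu\epsilon}\le L_t(k)\le(1+t)^k$, because $1-\lambda\ge e^{-\epsilon/M}$.

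Let $K_x$ be the number of peers who report $x$, and let $\theta^0$ be the uniform distribution. Let $\tau\in[\gamma,U]$ attain $\Lambda(q)$.

### A. Proof of Theorem 1

We first show that

$$\Phi L_\gamma(k)\le\frac2\Delta H+L_\tau(k)\qquad(0\le k\le n). \tag{5}$$

If $\Lambda(q)<H$, then $q=n$ and $\Phi L_\gamma(k)\le\Phi L_\gamma(n)=H$. Otherwise $\Phi=L_\tau(q)/L_\gamma(q)$. For $k\ge q$, (L1) gives $\Phi L_\gamma(k)\le L_\tau(k)$. For $k<q$, (L1) and the minimality of $q$ give

$$\Phi L_\gamma(k)\le\Phi L_\gamma(q-1)\le\frac2\Delta L_\tau(q-1)<\frac2\Delta H .$$

This proves (5).

Let $F$ be bias-free. Put $z=\sup_{\Theta_\Delta}C/V$ and $z_0=C(\theta^0)/V_\Delta$. For $t\in[0,U]$, let $\theta^{j,t}$ be the distribution with $u_j=t$ and $u_x=-t/(M-1)$ for $x\ne j$. The likelihood ratio of $Y$ under $\theta^{j,t}$ against $\theta^0$ is $L_t(K_j)$. Thus

$$a(t):=\frac1M\sum_jr_j(\theta^{j,t})=\frac1M\sum_j\mathbb E_{\theta^0}\big[F(j,Y)L_t(K_j)\big]. \tag{6}$$

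We use three values of this function.

- At $\theta^{j,\gamma}$, nonnegativity and (2) give $\gamma r_j\ge I\ge1$. So $a(\gamma)\ge1/\gamma$.
- At $\theta^{j,\tau}$, we have $(1+\tau)r_j\le C\le z(1+1/\tau)$. So $a(\tau)\le z/\gamma$.
- At $\theta^0$, we have $Ha(0)=C(\theta^0)/(1+\gamma)=z_0/\gamma$.

Inserting (5) in (6) yields

$$\Phi\le\frac2\Delta z_0+z. \tag{7}$$

Both $z$ and $z_0$ are at most the supremum in the definition of $\bar\rho$. This proves the first bound.

Under any θ, each report has probability at least $(1-\lambda)/M$. Since $C$ is $M$ times the expectation of $F\ge0$ over all $N$ reports,

$$C(\theta)\ge e^{-N\epsilon/M}C(\theta^0). \tag{8}$$

Hence $z_0\le e^{N\epsilon/M}z$, and (7) gives the second bound. □

### B. Proof of Theorem 2

Constants depend only on Δ and $\epsilon_0$. By (1), $\gamma\ge\gamma_0$ and $U\le2\gamma/\Delta$.

Under output agreement, $r_x=(1+u_x)/\gamma^2$. So $I=\sum_xu_x^2/\gamma^2\ge1$ on the promise, and for all θ,

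$$C\le M(1+U)/\gamma^2=H(1+\gamma)(1+U)/\gamma^2 .$$

This is bounded by a constant if $H\le H_0$. From now on $H>H_0$, so $\log H\ge1$.

**Step 1: reduction to $n\le n_0$.** We claim that $\Phi=1$ when $n=n_0$. Let $k_0=\lfloor\nu(1+\gamma)\rfloor$. The function $\log L_\gamma(k)$ is affine in $k$, with slope at most $\log(1+\gamma)+\log2$. Using $(1-y)\log(1-y)\ge-y$, its value at $k=\nu(1+\gamma)$ is at least $\nu h(\gamma)$. Since $h(\gamma)\ge\frac\gamma2\log(1+\gamma)$,

$$\log L_\gamma(k_0)\ge\tfrac A2\log H\,\log(1+\gamma)-\log(1+\gamma)-\log2\ge\log H .$$

So $q\le k_0$, and (L2) gives $L_\gamma(q)=\Lambda(q)\ge H$. This proves the claim. Since $\Phi\ge1$ for every $n$, it suffices to treat $n\le n_0$.

For such $n$, (1) gives $\nu\epsilon\le(4A/\Delta+1)\log H$. By (L3), $L_\gamma(k)\ge H$ as soon as $k\log(1+\gamma_0)\ge\log H+\nu\epsilon$. Hence there is a constant $c_1\ge1/\gamma_0$ with

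$$q\le c_1\log H. \tag{9}$$

**Step 2: the expected prize.** Let $r(u)$ be the mean of $\varphi(K)$ under $P_u$. When $J>0$, the first term of φ contributes $L_u(q)/L_\gamma(q)$.

(a) *$r$ is nondecreasing on $[-\lambda,\gamma]$.* The tail probability increases with $u$. If $J>0$ then $\nu(1+\gamma)\le q$, so the first term increases by (L2).

(b) *$1\le r(u)\le3\Phi$ on $[\gamma,U]$.* The upper bound holds because $r(u)\le\Phi+2$. For the lower bound, suppose first that $\nu(1+u)\ge q$. Every median of a binomial is at least the floor of its mean [10], so $2P_u(K\ge q)\ge1$. If instead $\nu(1+u)<q$, then $J>0$, and the first term is at least 1 by (L2).

(c) *$r(0)\le1-c_0$.* If $\Lambda(q)\ge H$, Markov's inequality for $L_\tau(K)$ gives $P_0(K\ge q)\le1/H$. Concavity in (L2) gives $L_\gamma(q)\ge H^{\gamma/\tau}\ge H^{\Delta/2}\ge1+\gamma_0$. If $\Lambda(q)<H$, then $q=n$, so $P_0(K\ge q)=M^{-n}\le1/H$ and $L_\gamma(q)=(1+\gamma)^n\ge1+\gamma_0$. In both cases

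$$r(0)\le\frac1{1+\gamma_0}+\frac2H\le1-c_0 .$$

(d) *$r(u)\le3\Phi\,(1/H+c_1u^+)$ on $[-\lambda,U]$.* Take first $0\le u\le1/c_1$, so that $u\le\gamma$. By (L1),

$$P_u(K\ge q)=\sum_{k\ge q}P_\gamma(K=k)\frac{L_u(k)}{L_\gamma(k)}\le\frac{L_u(q)}{L_\gamma(q)}.$$

By (3), (L3), (9) and convexity of $y\mapsto H^y$,

$$r(u)\le\frac{3L_u(q)}{L_\gamma(q)}\le\frac{3\Phi}HH^{c_1u}\le\frac{3\Phi}H(1+c_1uH).$$

The case $u<0$ follows from (a). For $u\ge1/c_1$, (a) and (b) give $r(u)\le3\Phi\le3\Phi c_1u$.

**Step 3: incentive and payment.** Since $\sum_xu_x=0$,

$$c_0\gamma\,I(\theta)=\sum_xu_x\big(r(u_x)-r(0)\big).$$

Every term is nonnegative by (a)–(c). On the promise, the term with $u_x=u^*$ is at least $\gamma c_0$. So the mechanism is bias-free.

For every θ, (d), the bound $r\le3\Phi$ and (1) give

$$c_0\gamma\,C(\theta)\le3\Phi\big(M/H+c_1U+U\big)=3\Phi\big(1+\gamma+(c_1+1)U\big).$$

The last bracket is at most a constant times γ, so $C(\theta)\le B\Phi$. Finally, $\min\{V,V_\Delta\}\ge1$ gives $\bar\rho\le B\Phi$. □

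### C. Proof of Theorem 3

Suppose $F\le M^c$. Fix $\delta>0$ and let $k=\lceil\delta\log M\rceil$. Since $\nu=o(\log M)$, the bound

$$P_\gamma(K\ge k)\le\big(e\nu(1+\gamma)/k\big)^k$$

decays faster than every power of $M$. Splitting (6) according to whether $K_j\ge k$ gives

$$1/\gamma\le a(\gamma)\le(1+\gamma)^ka(0)+M^cP_\gamma(K\ge k)=(1+\gamma)^ka(0)+o(1).$$

As δ is arbitrary, $C(\theta^0)=Ma(0)\ge M^{1-o(1)}$. The claim follows from (8), since $V\le V_\Delta=O(1)$ on the promise.

In our units, WINTALL pays $F_W=(MK_{\max}/N-1)^{-1}$ to each winner, where $K_{\max}$ is the largest count among all $N$ reports. This is undefined when all counts are equal, and we then take it to be zero. That event has probability at most $(1+\epsilon)/M\le1/2$, since it determines the last report from the others.

When defined, the prize lies in $[1/M,N]$. By symmetry, given the counts, the individual wins with probability at least $1/N$. So $F_W$ has $C(\theta)\ge1/(2N)$.

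Now let $sF_W$ be bias-free, with $M$ large enough that $N\le M^2$. If $s\le M^3$, then $sF_W\le M^5$ and the first part applies. If $s>M^3$, then $C(\theta)\ge M/2$. □

### D. Proof of Theorem 4

We use the Chernoff bounds for a binomial or Poisson variable $K$:

- If $\mathbb EK\le m(1+t)$ and $s>t$, then $\Pr(K\ge m(1+s))\le e^{-mD(s,t)}$.
- If $\mathbb EK\ge m(1+t)$ and $s<t$, then $\Pr(K\le m(1+s))\le e^{-mD(s,t)}$.

All $o(1)$ terms are uniform in θ. Given $\delta>0$, call $x$ *heavy* if $u_x>\delta$, and *light* otherwise. By (1), at most $\epsilon/\delta$ answers are heavy.

**Part (i).** The lower bound is part (c) of the Corollary.

Suppose $bh(d)>1$, and fix $\delta\in(0,d/2)$ with $bD(d-\delta,\delta)>1$. Let $\hat u_x=K_x/\nu-1$, and let $\hat x$ maximize $\hat u_x$. We use WINTALL with the individual's own report left out and the prize capped:

$$F(x,Y)=\frac{\mathbf 1\{x=\hat x\}}{\max\{\hat u_{\hat x},\gamma\}}.$$

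The probability that some light answer has $\hat u_x\ge d-\delta$ is at most $Me^{-\nu D(d-\delta,\delta)}=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ every heavy answer has $|\hat u_x-u_x|\le\nu^{-1/4}$.

On the promise, it follows that with probability $1-o(1)$ the answer $\hat x$ is heavy and both $u_{\hat x}$ and $\hat u_{\hat x}$ equal $u^*+o(1)$. Since $F\le1/\gamma$, we get $I=1+o(1)$ and $C=V+o(1)$. Off the promise, $C\le(1+\gamma)/\gamma=V_\Delta$. Multiplying $F$ by a suitable factor $1+o(1)$ makes it bias-free, so $\bar\rho\to1$.

**Part (iii).** Suppose an estimator $\hat x$ succeeds with probability at least π for every $\theta\in\Theta_\Delta$. In a crowd with $N$ peers, the payment $\mathbf 1\{x=\hat x(Y)\}$ has $I\ge\pi\gamma-\lambda$ on the promise and $C\le1+\epsilon$ everywhere. If $\pi\gamma>\lambda$, dividing by $\pi\gamma-\lambda$ makes it bias-free. In either case

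$$\pi\gamma\le\lambda+(1+\epsilon)/\bar\rho ,$$

where $\bar\rho$ is the safe price with $N$ peers. By (i), the right side is at most $M^{-\Omega(1)}$.

**Part (ii), lower bound.** Suppose $b\kappa<1$. Let $F$ be bias-free, with $z=\sup_{\Theta_\Delta}C/V$. Averaging over relabelings of the alphabet preserves (2) and does not increase $z$. So we may assume that $F$ is invariant under relabeling. On the promise, $\sum_xr_x\le C\le zV_\Delta$.

For fixed $v,w\ge0$, let $Q_{v,w}$ be the report distribution proportional to $(1+v,1+w,1,\dots,1)$. It arises from some θ if $v+w\le\epsilon$. For large $M$, that θ satisfies the promise if also $\max\{v,w\}>d$. We write $r_x(Q)$ for the corresponding value of $r_x$. A direct computation gives

$$M\cdot\mathrm{KL}(Q_{v,w}\,\|\,Q_{v',w'})\to D(v,v')+D(w,w'). \tag{10}$$

Since $d+\sigma\le\epsilon$, continuity lets us fix $t>d$ and $0<s<\sigma$ with

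$$t+s<\epsilon,\qquad b\big(h(t)+D(s,t)\big)<1 .$$

Let $R_1=Q_{t,s}$. Only answers 1 and 2 have $u_x>0$ under $R_1$. By (1) and (2), $r_j(R_1)\ge1/\epsilon$ for some $j\in\{1,2\}$.

Put $R_0=Q_{0,t}$ if $j=1$, and $R_0=Q_{t,0}$ if $j=2$. Then $R_0$ satisfies the promise, and under it $j$ is one of $M-1$ interchangeable answers. Hence

$$r_j(R_0)\le zV_\Delta/(M-1).$$

For $\beta\in(0,1)$, define the distribution $R_2$ by $R_1\propto R_0^\beta R_2^{1-\beta}$. Then $R_2=Q_{t',s'}$, where $(t',s')$ does not depend on $M$ and tends to $(t,s)$ as $\beta\to0$.

By (10), the limit of $M\cdot\mathrm{KL}(R_1\|R_0)$ is $h(t)+D(s,t)$ if $j=1$, and $h(s)\le h(t)$ if $j=2$. So we can fix $\beta,\zeta>0$ such that, for both values of $j$ and all large $M$, the distribution $R_2$ satisfies the promise and

$$n\,\mathrm{KL}(R_2\|R_0)\le(1-\zeta)\log M .$$

By Jensen's inequality,

$$Z:=\sum_xR_0(x)^\beta R_2(x)^{1-\beta}\ge e^{-\beta\,\mathrm{KL}(R_2\|R_0)}.$$

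Hölder's inequality, with the nonnegative weights $F(j,y)$, now gives

$$\frac1\epsilon\le r_j(R_1)\le Z^{-n}\,r_j(R_0)^\beta\, r_j(R_2)^{1-\beta}\le zV_\Delta\Big(\frac{M^{1-\zeta}}{M-1}\Big)^\beta .$$

Thus $z=\Omega(M^{\beta\zeta})$.

**Part (ii), upper bound.** Suppose $b\kappa>1$. If $\Delta\le1/2$, then $\kappa=h(d)$ and (i) applies. So let $\Delta>1/2$, which gives $\sigma=\epsilon(1-\Delta)<d$. Fix $0<\delta<\min\{1,d/2,d-\sigma\}$ such that

$$(1-\delta)\,b\,\big[D(d-\delta,\delta)+D(\sigma+\delta,d)\big]>1. \tag{11}$$

Put $\mu=(1-\delta)\nu$ and

$$G(u)=\Pr\big(\mathrm{Poisson}(\mu(1+u))\le\mu(1+\sigma+\delta)\big).$$

The platform draws $T\sim\mathrm{Poisson}(M\mu)$ and pays nothing if $T>n$. Otherwise it computes the counts $K_x$ from the first $T$ peers, sets $\hat u_x=K_x/\mu-1$, and pays

$$F(x,Y)=\frac{\mathbf 1\{\hat u_x\ge d-\delta\}}{\max\{\hat u_x,\gamma\}}\ \prod_{y\ne x}\frac{\mathbf 1\{\hat u_y\le\sigma+\delta\}}{G(0)} .$$

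For large $M$ we have $G(0)\ge1/2$, so $F\le2^M/\gamma$. Also $\Pr(T>n)\le e^{-\Omega(M\log M)}$. Allowing an unlimited supply of peers therefore changes each $r_x$ by $o(1/M)$, and changes $I$ and $C$ by $o(1)$.

With an unlimited supply, the counts are independent Poisson variables with means $\mu(1+u_x)$. So

$$r_x=f(u_x)\prod_{y\ne x}\frac{G(u_y)}{G(0)},$$

where $f(u_x)$ is the mean of the first factor of $F$.

Let $\theta\in\Theta_\Delta$ have most popular answer $j$. Every $y\ne j$ has $u_y\le\epsilon\theta_y\le\sigma$. For $u\in[-\lambda,\sigma]$ and large $M$, we have $G(u)\ge1/2$ and

$$|G'(u)|=\mu\Pr\big(\mathrm{Poisson}(\mu(1+u))=\lfloor\mu(1+\sigma+\delta)\rfloor\big)\le\mu e^{-\mu D(\sigma+\delta/2,\sigma)}=o(1).$$

Since $\sum_y|u_y|\le2\epsilon$, it follows that

$$\sum_{y\ne j}\big|\log G(u_y)-\log G(0)\big|=o(1). \tag{12}$$

By (12) and Chebyshev's inequality,

$$r_j=(1+o(1))f(u^*)=1/u^*+o(1).$$

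For $x\ne j$, (12) and $G(0)\ge1/2$ give $r_x\le3f(u_x)G(u^*)$. Bounding heavy and light answers separately,

$$\sum_{x\ne j}r_x\le\frac3\gamma\Big(\frac\epsilon\delta+Me^{-\mu D(d-\delta,\delta)}\Big)e^{-\mu D(\sigma+\delta,\gamma)}=o(1),$$

by (11) and $\gamma\to d$.

Hence $I=1+o(1)$ and $C=V+o(1)$ uniformly on the promise. Multiplying $F$ by a suitable factor $1+o(1)$ makes it bias-free, so $\rho\to1$. □
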